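\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{enumerate}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{stassumption}{Standing Assumption}

\newcommand{\bR}{\mathbb R}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\col}{\mathrm{col}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\Enter}{\textsc{Enter}}

\title{\LARGE\bf Asynchronous generalized Nash equilibrium seeking with node variables over lossy networks, in near-optimal time on every graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present an asynchronous algorithm that computes a variational generalized Nash equilibrium of a monotone game with affine coupling constraints. Each agent stores four vectors of the size of the multiplier, whatever its degree. The result strengthens the convergence theorem of Cenedese, Belgioioso, Grammatico and Cao for node variables. The network may be directed and time-varying, messages may be lost, duplicated, reordered or delayed without bound, and the initial memory is arbitrary. The step sizes are constant and depend only on the game. We also determine what node variables cost in time. With $q$ additional bits per agent, the time constant on a graph is proportional to its $q$-port broadcast time. On every connected graph with $N$ nodes, and for every memory size above a constant times $\log N$ bits, no algorithm improves on this dependence by more than a factor $O(\log^3N)$.
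\end{abstract}

\section{INTRODUCTION}
\subsection{Motivation and literature overview}
When selfish agents share a limited resource, a variational generalized Nash equilibrium (v-GNE) is an outcome in which all of them pay the same price for it \cite{ffp}. Distributed methods find that price by exchanging multipliers over a network \cite{yp19}. In a large network, such a method should work without a common clock, tolerate unreliable links, and use little memory at nodes of high degree.

The asynchronous methods of Yi and Pavel \cite{yp20} and Li et al.\ \cite{li} attach an auxiliary vector to each edge. Cenedese, Belgioioso, Grammatico and Cao \cite{c19,c21} replace these vectors by node variables. Their main theorem \cite[Th.~4]{c19} states that the resulting algorithm, AD-GENO, converges almost surely. It assumes a strongly monotone game, a fixed undirected graph, i.i.d.\ activations and a delay bound, which enters the step size. Changing topologies are left open there. AD-GENO also relies on a zero-sum condition on its node variables \cite[Th.~1]{c19}, which is maintained by a correct initialization and by delivering each increment exactly once. In addition, every agent keeps a copy of the multiplier of every neighbor.

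Time-varying networks are treated in \cite{bng} for aggregative games, with synchronous updates and doubly stochastic weights. The splitting method in \cite{bc} covers monotone problems with bounded delays. Well-known loss-tolerant methods for averaging and optimization keep a running sum or a dual vector for each link \cite{hvd,tss,bcst}. Memory limits in reliable networks are studied in \cite{bb}. To our knowledge, no earlier GNE seeking method tolerates losses without storing dual data for each link, and the time needed to do so was not known.

This paper makes two contributions.
\begin{itemize}
\item We obtain the conclusion of \cite[Th.~4]{c19} for monotone games, from every initial memory, on lossy, directed and changing networks, and with no dual vector stored per link (Theorem~\ref{th:main}). We also give explicit rates (Theorem~\ref{th:rate}).
\item We prove a lower bound for all algorithms, including nonlinear and randomized ones. It shows that our trade-off between memory and time is optimal on \emph{every} graph, up to logarithmic factors (Theorem~\ref{th:opt}).
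\end{itemize}
Our algorithm is different from AD-GENO. In particular, its agents must know their indices, and one of them issues the multiplier (Remark~\ref{rem:scope}).

Several ingredients come from earlier work. The underlying iteration is the forward-reflected-backward method \cite{mt}, used for games in \cite{bg}, with general predictions as in \cite{sd,jm}. We analyze it with the identity behind \cite{ss}. Rounds on a tree and recovery by counters go back to \cite{aw,va}. The lower bound uses a node-weighted version of the moving cuts of Haeupler, Wajc and Zuzic \cite{hwz20,hwz21}. It also uses a two-party problem with a cycle promise, an idea that Chen, Yu, Zhao and Gibbons \cite{cyzg} introduced for sums under node crashes. We pass from cuts to broadcasts by repeated pairing \cite{ravi} with exponential weights \cite{aap}.

\subsection{Structure of the paper}
Section~\ref{sec:problem} describes the game. Section~\ref{sec:sync} studies a synchronous iteration with inexact predictions. Section~\ref{sec:async} presents the asynchronous algorithm and its convergence, and Section~\ref{sec:opt} establishes its near-optimality. Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

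\section{NOTATION}
\subsection{Basic notation}
We write $\col(\cdot)$ for stacked vectors, $\one$ for the vector of ones, and $\|\cdot\|$ for the Euclidean and the spectral norm. For $\Phi\succ0$, we let $\langle u,v\rangle_\Phi=u^\top\Phi v$, with norm $\|\cdot\|_\Phi$ and distance $\dist_\Phi$. Logarithms are in base $2$, and $O(\cdot)$ hides absolute constants only. The interior of a path consists of its nodes other than the two ends.

\subsection{Operator-theoretic notation}
For a closed convex set $\ca C$, $\proj_{\ca C}$ is the Euclidean projection and $N_{\ca C}$ is the normal cone. An operator $\ca M$ is $\alpha$-monotone if $\langle u-v,x-y\rangle\ge\alpha\|x-y\|^2$ whenever $u\in\ca Mx$ and $v\in\ca My$. Thus $\alpha=0$ means monotone and $\alpha>0$ strongly monotone.

\section{Problem Formulation}\label{sec:problem}
\subsection{Mathematical formulation}
There are $N\ge2$ agents. Agent $i$ chooses $x_i\in\Omega_i\subset\bR^{n_i}$ and faces the problem
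\begin{equation}\label{eq:game}
\min_{x_i\in\Omega_i}f_i(x_i,\bx_{-i})\quad\text{s.t.}\quad A\bx\le b,
\end{equation}
where $\bx=\col(x_1,\dots,x_N)$, $A=[A_1,\dots,A_N]$ and $b=\sum_ib_i\in\bR^m$. Only agent $i$ knows $f_i,\Omega_i,A_i,b_i$. Let $\Omega=\prod_i\Omega_i$, $F_i=\nabla_{x_i}f_i$ and $F=\col(F_1,\dots,F_N)$.

\smallskip
\begin{stassumption}[Constraint sets]
Each $\Omega_i$ is nonempty, compact and convex, and some $\bx$ in the relative interior of $\Omega$ satisfies $A\bx\le b$.
\end{stassumption}
\smallskip
\begin{stassumption}[Costs]
Each $f_i$ is convex and differentiable in $x_i$. On $\Omega$, the mapping $F$ is $\ell$-Lipschitz and $\alpha$-monotone for some $\alpha\ge0$.
\end{stassumption}
\smallskip

The \emph{rivals} of $i$ are the agents $j\ne i$ on whose strategies $F_i$ depends. They form the set $\ca I_i$. Put $\ca I_i^+=\ca I_i\cup\{i\}$ and $d=\max_j|\{i:j\in\ca I_i^+\}|$. Since $\Omega$ is a product set,
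\begin{equation}\label{eq:block}
\|F_i(\bx)-F_i(\bx')\|^2\le\ell^2\textstyle\sum_{j\in\ca I_i^+}\|x_j-x_j'\|^2 .
\end{equation}

\subsection{Variational GNE}
For $\varpi=\col(\bx,\lambda)$ in $\ca C=\Omega\times\bR^m_{\ge0}$, define
\[
\ca B\varpi=\col(F(\bx)+A^\top\lambda,\ b-A\bx),\qquad \ca M=\ca B+N_{\ca C}.
\]
The operator $\ca M$ is monotone and has a closed graph. Its zeros are the KKT pairs of the game with a common multiplier. They form a nonempty closed set $\ca W$, and their $\bx$-components are the v-GNE of \eqref{eq:game}. If $\alpha>0$, the v-GNE is unique \cite{ffp,fp}.

Given step sizes $\tau,\gamma>0$, let $\Phi=\mathrm{diag}(\tau^{-1}I,\gamma^{-1}I_m)$. We measure the KKT residual by
\[
\res(\varpi)=\dist_\Phi(0,\Phi^{-1}\ca M\varpi).
\]

\section{Synchronous GNE Seeking}\label{sec:sync}
\subsection{Algorithm design}
Starting from $\varpi^0\in\ca C$ and any $P^0$, consider
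\begin{equation}\label{eq:iter}
\varpi^{r+1}=\proj_{\ca C}\big(\varpi^r-\Phi^{-1}(P^{r+1}+\ca B\varpi^r-P^r)\big).
\end{equation}
The vector $P^{r+1}$ is a prediction of $\ca B\varpi^{r+1}$, and the term $\ca B\varpi^r-P^r$ corrects the preceding prediction. The choice $P^{r+1}=\ca B\varpi^r$ gives the method of \cite{mt}. In Section~\ref{sec:async}, the prediction will be the outcome of arbitrarily many asynchronous updates with inconsistent data.

\subsection{Convergence with inexact predictions}
Set $e^r=\Phi^{-1}(\ca B\varpi^r-P^r)$, $\varepsilon_r=\|e^r\|_\Phi$ and $\Delta_r=\|\varpi^{r+1}-\varpi^r\|_\Phi$. We require numbers $\delta_{-1},\delta_0,\ldots\ge0$ such that, for all $r\ge0$,
\begin{equation}\label{eq:pred}
\varepsilon_{r+1}\le\frac{\Delta_r+\delta_r}{10},\qquad
\delta_r\le\Delta_r+\frac{\delta_{r-1}+\delta_r}{5}.
\end{equation}
The initial error $R\ge0$ is defined by
\[
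R^2=\dist_\Phi(\varpi^0-e^0,\ca W)^2+(\varepsilon_0+\delta_{-1}/5)^2 .
\]
For linear rates only, we use an error bound with constant $\kappa\ge1$:
\begin{equation}\label{eq:eb}
\begin{gathered}
\dist_\Phi(\varpi,\ca W)\le\kappa\,\res(\varpi)\\
\text{for all }\varpi\in\ca C\text{ with }\dist_\Phi(\varpi,\ca W)\le2R .
\end{gathered}
\end{equation}
Such a $\kappa$ exists if $F$ is affine and $\Omega$ is polyhedral, because $\ca M^{-1}$ is then upper Lipschitz at $0$ \cite{rob}.

\smallskip
\begin{lemma}\label{lem:sync}
Under \eqref{eq:iter} and \eqref{eq:pred}, the following hold:
\begin{enumerate}[(i)]
\item $\delta_r\to0$ and $\varpi^r\to\varpi^*=\col(\bx^*,\lambda^*)\in\ca W$;
\item $\sum_{r\ge1}\res(\varpi^r)^2\le50R^2$ and $2\alpha\sum_{r\ge1}\|\bx^r-\bx^*\|^2\le R^2$;
\item if \eqref{eq:eb} holds, then
\[
\|\varpi^r-\varpi^*\|_\Phi+\delta_{r-1}+\delta_r\le13R\exp\Big(-\frac{r}{300\kappa^2}\Big).
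\]
\end{enumerate}
\end{lemma}

\section{Asynchronous Distributed Algorithm}\label{sec:async}
\subsection{Communication network}
A \emph{schedule} is an infinite sequence of events of two kinds. In an \emph{activation}, one agent updates its variables and emits one message. In a \emph{delivery}, an agent processes and then discards a copy of a message emitted earlier by another agent. A message may reach any set of agents, any number of times, after any delay and in any order. It may also reach nobody. The sender is not told what happened.

The arc $(j,i)$ is \emph{persistent} if messages from infinitely many activations of $j$ are delivered to $i$.

\smallskip
\begin{stassumption}[Connectivity]\label{as:net}
The persistent arcs form a strongly connected digraph on the agents, which contains $(j,i)$ whenever $j\in\ca I_i$.
\end{stassumption}
\smallskip

In the model of \cite{c19}, every edge is almost surely persistent in both directions, and rivals are neighbors. Hence Standing Assumption~\ref{as:net} holds there almost surely.

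\subsection{Algorithm design}
The multiplier carries a \emph{round} number, and every agent adopts the most recent multiplier that it hears of. Agent $N$ opens the rounds. On entering a round, agent $i$ stores its current strategy as an \emph{anchor} $a_i$ and fixes its contribution $\rho_i$ to the next dual step. At every activation it recomputes $x_i$ by a forward-backward step from $a_i$, using whatever data it holds. It becomes \emph{ready} once it has made such a step knowing the current anchors of all its rivals.

The main difficulty is to add every $\rho_i$ exactly once without recording who has been heard. We run two mechanisms side by side, and the first to finish triggers the dual step.

The first mechanism works on any network. A pair $(s,z)$ certifies that $z=\rho_1+\dots+\rho_s$. Every agent keeps the pair with the largest $s$ that it has seen, and agent $s+1$ extends it when ready.

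The second mechanism is faster when some links are known to work often. Fix a tree $\ca T$ on the agents, rooted at $N$, in which the $c_i$ children of each node $i$ are ranked $1,\dots,c_i$. Agent $i$ knows $c_i$, its parent $\pi_i$ and its own rank $o_i$; we set $\pi_N=o_N=0$. For an integer $q\ge1$, \emph{batch} $h$ of agent $i$ consists of the ranks $o\in\{1,\dots,c_i\}$ with $\lceil o/q\rceil=h$. The agent collects the subtree sums of its children in $y_i$, one batch at a time, starting from the last. It stores the current batch number $h_i$ and the set $Q_i$ of ranks already counted in that batch, which takes $q$ bits. If nothing is known about the network, any tree can be used.

\subsection{Asynchronous, loss-tolerant algorithm with node variables (AL-GENO)}

\begin{algorithm}[t]
\DontPrintSemicolon
\textbf{Procedure} $\Enter(r,\lambda)$\textbf{:}\;
\quad $r_i\leftarrow r$, $\lambda_i\leftarrow\lambda$, $\rho_i\leftarrow A_i(2x_i-a_i)-b_i$\;
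\quad $a_i\leftarrow x_i$, $p_i\leftarrow g_i$, $(s_i,z_i)\leftarrow(0,0)$\;
\quad $y_i\leftarrow\rho_i$, $h_i\leftarrow\lceil c_i/q\rceil$, $Q_i\leftarrow\varnothing$\;
\quad mark $i$ as not ready and all rivals as unheard\;
\smallskip
\textbf{Reading} of a message $(j,r,\lambda,a,x,s,z,\pi,o,\mathit{done},y)$\textbf{:}\;
\quad if $r<r_i$, discard it and stop\;
\quad if $r>r_i$, run $\Enter(r,\lambda)$\;
\quad if $j\in\ca I_i$, set $(\hat a_{ij},\hat x_{ij})\leftarrow(a,x)$ and mark $j$ as heard\;
\quad if $s>s_i$, set $(s_i,z_i)\leftarrow(s,z)$\;
\quad if $\pi=i$, $\mathit{done}$, $\lceil o/q\rceil=h_i$ and $o\notin Q_i$:\;
\qquad $y_i\leftarrow y_i+y$, $Q_i\leftarrow Q_i\cup\{o\}$\;
\qquad if $Q_i$ is all of batch $h_i$, set $h_i\leftarrow h_i-1$, $Q_i\leftarrow\varnothing$\;
\smallskip
\textbf{Update} at an activation\textbf{:}\;
\quad $g_i\leftarrow F_i(x_i,(\hat x_{ij})_{j\in\ca I_i})+A_i^\top\lambda_i$\;
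\quad $\bar g\leftarrow F_i(a_i,(\hat a_{ij})_{j\in\ca I_i})+A_i^\top\lambda_i$\;
\quad $x_i\leftarrow\proj_{\Omega_i}\big(a_i-\tau(g_i+\bar g-p_i)\big)$\;
\quad if all rivals are heard, mark $i$ as ready\;
\quad if $i$ is ready and $s_i=i-1$, set $(s_i,z_i)\leftarrow(i,z_i+\rho_i)$\;
\quad if $i=N$, $i$ is ready, and $s_N=N$ or $h_N=0$:\;
\qquad $v\leftarrow z_N$ if $s_N=N$, and $v\leftarrow y_N$ otherwise\;
\qquad run $\Enter\big(r_N+1,\proj_{\bR^m_{\ge0}}(\lambda_N+\gamma v)\big)$\;
\smallskip
\textbf{Writing} after each update\textbf{:}\;
\quad $\mathit{done}\leftarrow$ ($i$ is ready and $h_i=0$)\;
\quad emit $(i,r_i,\lambda_i,a_i,x_i,s_i,z_i,\pi_i,o_i,\mathit{done},y_i)$\;
\caption{AL-GENO, rules of agent $i$}
\label{alg}
\end{algorithm}

Algorithm~\ref{alg} lists the rules. Agent $i$ stores
\begin{itemize}
\item $x_i,a_i\in\Omega_i$ and $g_i,p_i\in\bR^{n_i}$;
\item $\lambda_i\in\bR^m_{\ge0}$ and $\rho_i,y_i,z_i\in\bR^m$;
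\item integers $r_i$, $0\le s_i\le N$ and $0\le h_i\le\lceil c_i/q\rceil$, and $q+1$ bits.
\end{itemize}
It also holds the arguments of its own gradient, namely $\hat a_{ij},\hat x_{ij}\in\Omega_j$ and one bit for each rival $j$. That part of the memory depends on the game and not on the network. With $q=1$, nothing is stored per communication link.

We number the rounds so that the largest initial counter is $-1$. The exception is a \emph{clean start}, in which all agents begin by running $\Enter(0,0)$; we regard this as the opening of round $0$. Let $\rho_i^r$ be the value of $\rho_i$ in round $r$.

\smallskip
\begin{lemma}\label{lem:rounds}
Every round $r\ge0$ is opened exactly once, with some multiplier $\lambda^r$. Before round $r+1$ is opened, every agent has entered round $r$ with $\lambda_i=\lambda^r$ and has become ready. Moreover,
\[
\lambda^{r+1}=\proj_{\bR^m_{\ge0}}\big(\lambda^r+\gamma\textstyle\sum_i\rho_i^r\big).
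\]
\end{lemma}
\smallskip

We can now state the main convergence result.

\smallskip
\begin{theorem}\label{th:main}
Let $\tau,\gamma>0$ satisfy
\begin{equation}\label{eq:steps}
\tau\ell\sqrt d\le\tfrac1{10},\qquad\sqrt{\tau\gamma}\,\|A\|\le\tfrac1{10}.
\end{equation}
Take any tree $\ca T$, any $q\ge1$, any initial memory and any schedule satisfying Standing Assumption~\ref{as:net}. Then the strategies generated by Algorithm~\ref{alg} converge to a v-GNE $\bx^*$ of \eqref{eq:game}, and all $\lambda_i$ converge to one $\lambda^*$ with $\col(\bx^*,\lambda^*)\in\ca W$. If $\bx^r$ collects the anchors of round $r$, then $\varpi^r=\col(\bx^r,\lambda^r)$ satisfies all conclusions of Lemma~\ref{lem:sync}.
\end{theorem}
\smallskip

\begin{remark}\label{rem:scope}
Unlike AD-GENO, Algorithm~\ref{alg} uses the indices $1,\dots,N$ and gives agent $N$ a special role. That agent needs no extra links or memory. No activation is blocked, but anchors and multiplier advance only after all agents have contributed. Theorem~\ref{th:opt} bounds what any algorithm with the same memory could gain by avoiding this.
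\end{remark}
\smallskip

To state rates, we need a unit of time. Let $\ca G$ be a connected undirected graph on the agents in which rivals are adjacent. An interval of events \emph{serves} the arc $(j,i)$ if, within the interval, some message is emitted by $j$ and delivered to $i$.
\begin{itemize}
\item A \emph{$\ca G$-epoch} is an interval that serves every edge of $\ca G$ in both directions.
\item A \emph{flooding epoch} is an interval that serves all arcs $(j,i)$ with $j\in\ca I_i$ and contains a chain of messages from every agent to every other. Each message of a chain is emitted by the receiver of the preceding one, after that reception.
\end{itemize}
The chains may change from one flooding epoch to the next. The agents do not know when epochs begin or end.

\smallskip
\begin{definition}[Broadcast time]
For a node $j$ of a rooted, ranked tree $\ca T$, let $\eta(j)$ be the sum of $\lceil o_i/q\rceil$ over the non-root nodes $i$ on the path from the root to $j$. Put $\beta_q(\ca T)=\max_j\eta(j)$. Let $\beta_q(\ca G)$ be the minimum of $\beta_q(\ca T)$ over all rooted, ranked spanning trees of $\ca G$.
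\end{definition}
\smallskip

Equivalently, $\beta_q(\ca G)$ is the least number of steps needed to spread one item from the best source, when each informed node may call $q$ neighbors per step. Indeed, a tree gives such a scheme by calling children in order of rank. Conversely, the calls that first inform each node form a tree, which we rank by calling time. The case $q=1$ is the classical telephone model \cite{ravi}.

\smallskip
\begin{theorem}\label{th:rate}
In the setting of Theorem~\ref{th:main}, suppose that agent $N$ is in round $r\ge0$. Then it opens round $r+1$ within $J$ successive epochs, where
\begin{enumerate}[(i)]
\item $J=2\beta_q(\ca T)+3$ for $\ca G$-epochs, if $\ca T$ is a spanning tree of $\ca G$;
\item $J=N+3$ for flooding epochs, whatever $\ca T$ is.
\end{enumerate}
Hence, if $E\ge J$ epochs have elapsed since round $0$ was opened, then round $\bar r=\lfloor E/J\rfloor$ has been opened, and $\min_{1\le r\le\bar r}\res(\varpi^r)^2\le50R^2/\bar r$. Under \eqref{eq:eb}, the current strategies satisfy
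\begin{equation}\label{eq:linear}
\|\bx-\bx^*\|\le13\sqrt\tau\,R\exp\Big(-\frac{\bar r}{300\kappa^2}\Big)
\end{equation}
at all times after the opening of round $\bar r$.
\end{theorem}

\section{Memory versus Convergence Time}\label{sec:opt}
We now show that the broadcast time in Theorem~\ref{th:rate} cannot be avoided. This holds even for synchronous agents, a known graph, mild losses and a perfectly conditioned game.

\subsection{Benchmark game}
For private data $b_1,\dots,b_N\in\{0,1\}$, let
\begin{equation}\label{eq:bench}
f_i=\tfrac12(x_i-2)^2,\quad\Omega_i=[-1,2],\quad\textstyle\sum_ix_i\le\sum_ib_i .
\end{equation}
Here $\alpha=\ell=d=m=1$. The unique KKT pair is $x_i^*=\bar b:=\frac1N\sum_jb_j$ and $\lambda^*=2-\bar b$.

An \emph{$S$-bit protocol} on $\ca G$ runs in slots $t=1,2,\dots$, and each agent keeps $S$ bits from one slot to the next. In a slot, an agent first sends each neighbor a message computed from its state. It then computes its new state from the old one and from all messages received in that slot. The initial state, the messages, the transitions and the output of agent $i$ may also depend on $\ca G$, $i$, $b_i$, $t$ and a shared random seed. Computation and message length are unrestricted. Note that data waiting to be forwarded count as memory.

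A loss pattern is \emph{admissible} if it is fixed in advance and no directed link loses its message in two consecutive slots. A protocol \emph{succeeds in $T$ slots} if, for all data, all admissible patterns and each agent $i$, the output of $i$ after slot $T$ differs from $x_i^*$ by less than $1/(2N)$ with probability at least $2/3$. Let $T^*(\ca G,S)$ be the least such $T$ over all $S$-bit protocols.

\subsection{Matching bounds on every graph}
\begin{theorem}\label{th:opt}
There is an absolute constant $C$ such that the following hold for every connected graph $\ca G$ with $N\ge2$ nodes.
\begin{enumerate}[(i)]
\item For every integer $S\ge1$,
\[
T^*(\ca G,S)\ge\frac{\beta_S(\ca G)}{C\log^2N}.
\]
\item For every integer $S\ge C\log N$,
\[
T^*(\ca G,S)\le C\beta_S(\ca G)\log N .
\]
This bound is attained by Algorithm~\ref{alg} in fixed-point arithmetic, with $q=\lfloor S/2\rfloor$ and an optimal tree.
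\end{enumerate}
\end{theorem}
\smallskip

Part (i) rests on two lemmas. In both, we assume that some $S$-bit protocol succeeds on $\ca G$ in $T\ge1$ slots. The first says that a small total weight cannot keep many nodes far apart.

\smallskip
\begin{lemma}\label{lem:cut}
Give each node $v$ an integer weight $\omega_v\ge1$. Let $K$ be a set of at least $17$ nodes such that the interior of every path between two distinct nodes of $K$ has weight greater than $2T$. Then $S\sum_v(\omega_v-1)\ge|K|/5$.
\end{lemma}
\smallskip

The second turns this fact into short paths with low congestion.

\smallskip
\begin{lemma}\label{lem:pair}
For every set $K$ of at least $34$ nodes, there are at least $|K|/4$ paths whose ends lie in $K$ and are all distinct, with the following properties. Each path has at most $4T$ interior nodes, and each node is interior to at most $10ST\log(4T)+1$ of the paths.
\end{lemma}
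\smallskip

\begin{remark}
On complete graphs and hypercubes, $\beta_1=\lceil\log N\rceil$, so node variables cost almost no time. On a star, $\beta_q=\lceil(N-1)/q\rceil$. On a wheel, $\beta_q$ has order $1+\sqrt{N/q}$, although the wheel has radius one and a spanning path. If $q$ is at least the maximum degree, then $\beta_q(\ca G)$ is the radius of $\ca G$. Thus one bit per edge is enough to make the duration of a round proportional to the radius.
\end{remark}
\smallskip
\begin{remark}
The lower bound comes from losses and limited memory together. Without losses, summing along a breadth-first tree solves \eqref{eq:bench} with $O(\log N)$ bits in twice the radius. On a star with $N\ge18$, Lemma~\ref{lem:cut} with weight $2T+1$ at the center gives $T^*\ge(N-1)/(10S)$. Four slots make a flooding epoch there. Hence, for polylogarithmic memory, the factor $N$ in Theorem~\ref{th:rate}(ii) is also optimal up to logarithmic factors.
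\end{remark}

\section{Conclusion}\label{sec:concl}
Node variables suffice for asynchronous v-GNE seeking in monotone games, even on lossy, directed and changing networks, with step sizes that do not depend on the network. Under losses, the time needed with $S$ bits per agent is governed by the $S$-port broadcast time of the graph. Our optimality result concerns the dependence on the graph and the memory at accuracy $1/(2N)$, and it leaves a gap of $O(\log^3N)$. We do not claim that the dependence on $\kappa$ or $d$ is optimal. Closing the gap, and finding the corresponding bound for independent random losses, remain open.

\appendix
\subsection*{Proof of Lemma~\ref{lem:sync}}
Define
\[
u^r=\varpi^r-e^r,\quad D_r=\|\varpi^{r+1}-u^r\|_\Phi,\quad\psi_r=\varepsilon_r+\tfrac15\delta_{r-1}.
\]
Then $\Delta_r\le D_r+\varepsilon_r$. The second inequality in \eqref{eq:pred} gives $\delta_r\le\frac54(D_r+\psi_r)$, and the first then gives
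\begin{equation}\label{eq:psi}
\psi_{r+1}\le\tfrac1{10}\Delta_r+\tfrac3{10}\delta_r\le\tfrac{19}{40}(D_r+\psi_r).
\end{equation}
By \eqref{eq:iter}, $u^r-\Phi^{-1}P^{r+1}-\varpi^{r+1}\in N_{\ca C}(\varpi^{r+1})$. This cone is invariant under $\Phi$, and $\Phi^{-1}P^{r+1}=\Phi^{-1}\ca B\varpi^{r+1}-e^{r+1}$. Therefore
\begin{equation}\label{eq:incl}
u^r-u^{r+1}\in\Phi^{-1}\ca M\varpi^{r+1}.
\end{equation}
Together with \eqref{eq:psi}, this yields
\begin{equation}\label{eq:res}
\res(\varpi^{r+1})\le D_r+\varepsilon_{r+1}\le\tfrac32(D_r+\psi_r).
\end{equation}

Let $\varpi^\circ=\col(\bx^\circ,\lambda^\circ)\in\ca W$. Expanding the squares gives
\begin{multline*}
\|u^r-\varpi^\circ\|_\Phi^2-\|u^{r+1}-\varpi^\circ\|_\Phi^2\\
=2\langle u^r-u^{r+1},\varpi^{r+1}-\varpi^\circ\rangle_\Phi+D_r^2-\varepsilon_{r+1}^2 .
\end{multline*}
By \eqref{eq:incl}, the inner product is at least $\alpha\|\bx^{r+1}-\bx^\circ\|^2$. By \eqref{eq:psi},
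\[
\varepsilon_{r+1}^2+\psi_{r+1}^2\le4\big(\tfrac{19}{40}\big)^2(D_r^2+\psi_r^2)\le\tfrac{10}{11}(D_r^2+\psi_r^2).
\]
Hence $V_r=\|u^r-\varpi^\circ\|_\Phi^2+\psi_r^2$ satisfies
\begin{equation}\label{eq:lyap}
V_{r+1}\le V_r-\tfrac1{11}(D_r^2+\psi_r^2)-2\alpha\|\bx^{r+1}-\bx^\circ\|^2 .
\end{equation}

(i) By \eqref{eq:lyap}, $D_r$ and $\psi_r$ tend to zero, and so do $\varepsilon_r$ and $\delta_r$. Moreover, $\|\varpi^r-\varpi^\circ\|_\Phi$ converges for every $\varpi^\circ\in\ca W$. The sequence is thus bounded, and its cluster points lie in $\ca W$ by \eqref{eq:res} and closedness of the graph of $\ca M$. Taking $\varpi^\circ$ to be a cluster point proves convergence.

(ii) Take $\varpi^\circ$ nearest to $u^0$, so that $V_0=R^2$. Sum \eqref{eq:lyap}, and use $\res(\varpi^{r+1})^2\le\frac92(D_r^2+\psi_r^2)$. If $\alpha>0$, then $\bx^\circ=\bx^*$ by uniqueness.

(iii) Let $U_r=\dist_\Phi(u^r,\ca W)^2+\psi_r^2$. Taking $\varpi^\circ$ nearest to $u^r$ in \eqref{eq:lyap} gives $U_{r+1}\le U_r-\frac1{11}(D_r^2+\psi_r^2)$. In particular $\dist_\Phi(\varpi^r,\ca W)\le2\sqrt{U_r}\le2R$ for all $r$, so \eqref{eq:eb} applies. With \eqref{eq:res}, it gives
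\[
\dist_\Phi(u^r,\ca W)\le D_r+\kappa\,\res(\varpi^{r+1})\le\tfrac52\kappa(D_r+\psi_r).
\]
Thus $U_r\le\frac{27}2\kappa^2(D_r^2+\psi_r^2)$, and $U_{r+1}\le(1-\frac1{150\kappa^2})U_r$.

For the same $\varpi^\circ$, we have $V_{r'}\le U_r$ for all $r'\ge r$, so $\|\varpi^*-\varpi^\circ\|_\Phi\le\sqrt{U_r}$. Therefore $\|\varpi^r-\varpi^*\|_\Phi\le3\sqrt{U_r}$. Finally, $\delta_{r-1}+\delta_r\le5(\psi_r+\psi_{r+1})\le10\sqrt{U_r}$.
\hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:rounds}}
The counters $r_i$ never decrease. Their maximum grows only when agent $N$ opens a round, and then by one.

Suppose that the maximum stays equal to $r$ forever. By strong connectivity, all agents reach round $r$, after which nobody runs $\Enter$ again. Every agent then hears its rivals and becomes ready. The numbers $s_i$ are nondecreasing and bounded, so they are eventually constant. The limits satisfy $s_i\ge s_j$ along each persistent arc $(j,i)$, so they all equal some $s$. If $s<N$, agent $s+1$ increases its value at its next activation. If $s=N$, agent $N$ opens round $r+1$. Both cases are contradictions.

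Thus every round $r\ge0$ is opened, and only once because $r_N$ never decreases. All multipliers tagged $r$ are therefore copies of the same vector $\lambda^r$.

Fix $r\ge0$. Two properties hold by induction on the events.
\begin{itemize}
\item Every pair $(s,z)$ held or emitted in round $r$ satisfies $z=\sum_{j\le s}\rho_j^r$, and agents $1,\dots,s$ have become ready in round $r$. Indeed, a pair is either initialized as $(0,0)$, copied within the round, or extended by the next agent when it is ready.
\item If $i$ is ready in round $r$ and $h_i=0$, then $y_i$ is the sum of $\rho_j^r$ over the subtree of $i$, and all agents of that subtree have become ready in round $r$. Indeed, $y_i$ starts at $\rho_i^r$, and only messages of round $r$ marked $\mathit{done}$ are added to it. The set $Q_i$ prevents repetitions within a batch. A batch is left only when it is complete, and it is never revisited.
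\end{itemize}
Applying these properties to agent $N$ when it opens round $r+1$ proves the remaining claims.
\hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{th:main}}
For $r\ge0$, let $x_i^r$ and $p_i^r$ be the values of $a_i$ and $p_i$ in round $r$. Let $x_i^{-1}$ be the anchor just before agent $i$ enters round $0$. Then $\rho_i^r=A_i(2x_i^r-x_i^{r-1})-b_i$.

Let $Y_i^r$ be the set of values taken by $x_i$ while $r_i=r$, and put $Y_i^{-1}=\Omega_i$. Both $Y_i^{r-1}$ and $Y_i^r$ contain $x_i^r$. Define
\[
\delta_i^r=\mathrm{diam}\,Y_i^r,\qquad\delta_r=\big(\tau^{-1}\textstyle\sum_i(\delta_i^r)^2\big)^{1/2}.
\]
We verify \eqref{eq:iter} and \eqref{eq:pred} with
\[
P^r=\col(p_1^r,\dots,p_N^r,\ b-A\bx^{r-1}).
\]

\emph{The iteration.} By Lemma~\ref{lem:rounds}, agent $i$ has a last activation in round $r$, and by then it has heard all its rivals in that round. At this activation, $\hat a_{ij}=x_j^r$ and $\hat x_{ij}\in Y_j^r$. Hence
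\[
x_i^{r+1}=\proj_{\Omega_i}\big(x_i^r-\tau(p_i^{r+1}+F_i(\bx^r)+A_i^\top\lambda^r-p_i^r)\big).
\]
Here $p_i^{r+1}=\hat F_i+A_i^\top\lambda^r$, where $\hat F_i$ is the value of $F_i$ at a point of $\prod_{j\in\ca I_i^+}Y_j^r$. This is the primal block of \eqref{eq:iter}. The dual block is the formula in Lemma~\ref{lem:rounds}.

\emph{The prediction error.} With $\hat F=\col(\hat F_1,\dots,\hat F_N)$,
\[
e^{r+1}=\begin{bmatrix}\tau(F(\bx^{r+1})-\hat F)\\0\end{bmatrix}
+\begin{bmatrix}\tau A^\top(\lambda^{r+1}-\lambda^r)\\-\gamma A(\bx^{r+1}-\bx^r)\end{bmatrix}.
\]
Since $x_j^{r+1}\in Y_j^r$, summing \eqref{eq:block} over $i$ bounds the $\Phi$-norm of the first vector by $\tau\ell\sqrt d\,\delta_r$. The $\Phi$-norm of the second is at most $\sqrt{\tau\gamma}\|A\|\Delta_r$. By \eqref{eq:steps}, the first inequality in \eqref{eq:pred} holds.

\emph{The spread within a round.} Throughout round $r$ of agent $i$, the copies $\hat a_{ij}$ and $\hat x_{ij}$ lie in $Y_j^{r-1}\cup Y_j^r$. For $r\ge1$ this is because they were refreshed in round $r-1$, and for $r=0$ it holds by the definition of $Y_j^{-1}$. This union has diameter at most $\delta_j^{r-1}+\delta_j^r$.

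The values $a_i,p_i,\lambda_i$ are constant during the round, and the projection is nonexpansive. By \eqref{eq:block}, the results of any two updates of $x_i$ in round $r$ therefore differ by at most
\[
\xi_i=2\tau\ell\big(\textstyle\sum_{j\in\ca I_i^+}(\delta_j^{r-1}+\delta_j^r)^2\big)^{1/2}.
\]
The set $Y_i^r$ consists of $x_i^r$ and these results, one of which is $x_i^{r+1}$. Thus $\delta_i^r\le\|x_i^{r+1}-x_i^r\|+\xi_i$. Taking Euclidean norms over $i$ gives
\[
\delta_r\le\Delta_r+2\tau\ell\sqrt d\,(\delta_{r-1}+\delta_r),
\]
which implies the second inequality in \eqref{eq:pred}.

Lemma~\ref{lem:sync} now applies. While agent $N$ is in round $r\ge1$, every agent is in round $r-1$ or $r$. Hence $\lambda_i\in\{\lambda^{r-1},\lambda^r\}$, and the current strategies satisfy
\begin{equation}\label{eq:current}
\|\bx-\bx^*\|\le\sqrt\tau\big(\|\varpi^r-\varpi^*\|_\Phi+\delta_{r-1}+\delta_r\big).
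\end{equation}
Since $r\to\infty$, the theorem follows.
\hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{th:rate}}
Suppose that round $r+1$ is not opened during the $J$ epochs, so that no counter exceeds $r$. Every agent is activated in every epoch.

(i) Write $\beta=\beta_q(\ca T)$. The depth of $\ca T$ is at most $\beta$, so all agents are in round $r$ after $\beta$ epochs. After one more epoch they have heard their rivals, and after another they are ready. Counting epochs from that moment, we claim that $h_j=0$ after $\beta-\eta(j)$ epochs.

The claim is clear for leaves. Assume it for the children of $j$. We show by downward induction on $h$ that $h_j\le h$ after $\beta-\eta(j)-h$ epochs. This is trivial for $h=\lceil c_j/q\rceil$. Suppose that it holds for some $h\ge1$. Each child $i$ in batch $h$ has $\eta(i)=\eta(j)+h$, so $h_i=0$ by that time. In the next epoch, each such child delivers to $j$ a message marked $\mathit{done}$. Hence $h_j\le h-1$ at the end of that epoch, which proves the claim.

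Thus $h_N=0$ after $2\beta+2$ epochs in total. Agent $N$ opens round $r+1$ in the next epoch, a contradiction.

(ii) After three flooding epochs, all agents are in round $r$ and ready. Suppose that $\min_is_i\ge j-1$ at the start of a later epoch. Then every message that $j$ emits in this epoch has $s\ge j$, and the chains from $j$ give $\min_is_i\ge j$ at its end. After $N+2$ epochs, $s_N\ge N-1$. Agent $N$ opens round $r+1$ in the next epoch, a contradiction.

The rates follow from Lemma~\ref{lem:sync} and \eqref{eq:current}.
\hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:cut}}
Choose an observer $v_0\in K$, and call the other $k=|K|-1$ nodes of $K$ sources. Set $b_v=0$ at all nodes that are not sources. Two parties, Alice and Bob, will simulate the protocol.

\emph{Inputs.} Independently for each source $s$, draw $b_s$ uniformly from $\{0,1\}$. Reveal it to Alice only, to Bob only, or to both, with probability $1/3$ each. The view of each party is a string in $\{0,1,*\}^k$, where $*$ marks an unrevealed bit.

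\emph{Regions.} Let $\theta_s(v)$ be the least weight of a path from $s$ to $v$, not counting the weight of $s$. Let $\theta(v)$ be the minimum of $\theta_s(v)$ over the sources, and put $B_s(t)=\{v:\theta_s(v)\le t\}$.

For distinct sources, the sets $B_s(T)$ are disjoint and not adjacent. Otherwise, some path between two sources would have interior weight at most $2T$. Similarly, $v_0$ belongs to none of these sets.

Call $v$ \emph{public at time $t$} if $\theta(v)>t$. Call it \emph{exposed in slot $t$} if it is public at time $t$ and has a neighbor in some $B_s(t-1)$. In that case $t<\theta(v)\le t-1+\omega_v$, so $v$ is exposed in at most $\omega_v-1$ slots.

\emph{Losses.} The speaker is Alice in odd slots and Bob in even slots. In slot $t\le T$, a message from $B_s(t-1)$ to a node that is public at time $t$ is lost exactly when the speaker does not know $b_s$. No other message is lost. Each node lies in at most one region, and each $b_s$ is known to at least one party. Hence this pattern is admissible.

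The pattern does not depend on the seed. By averaging, we can fix the seed so that the output of $v_0$ is accurate with probability at least $2/3$ over the inputs.

\emph{Simulation.} We maintain the following invariant after slot $t$. Both parties know the states of all nodes that are public at time $t$, and these states are determined by the transcript. A party that knows $b_s$ also knows all states in $B_s(t)$.

The invariant holds at $t=0$, since $B_s(0)=\{s\}$. In slot $t$, there are three kinds of nodes.
\begin{itemize}
\item A node of $B_s(t)$ receives all its messages. The node and its neighbors either lie in $B_s(t-1)$ or were public at time $t-1$. So a party that knows $b_s$ can compute its new state.
\item A public node that is not exposed receives all its messages, and their senders were public at time $t-1$. Both parties can compute its new state.
\item For an exposed node, the speaker knows which messages arrive and what they contain. The speaker computes the new state and announces its $S$ bits.
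\end{itemize}
The transcript has a fixed length $L\le S\sum_v(\omega_v-1)$, and it determines the output of $v_0$. An accurate output determines $\sum_sb_s$. Hence some $\pm1$-valued function $\chi$ of the transcript satisfies
\begin{equation}\label{eq:corr}
\mathbb E\big[\chi\cdot(-1)^{\sum_sb_s}\big]\ge\tfrac13 .
\end{equation}

\emph{Length of the transcript.} Each announcement depends only on the view of the speaker and on the earlier announcements. The two-party procedure is therefore defined for all pairs of views, consistent or not. Its transcripts partition $\{0,1,*\}^k\times\{0,1,*\}^k$ into at most $2^L$ rectangles $X\times Y$.

For one source, the probability of a pair of views, multiplied by $(-1)^{b_s}$, is the corresponding entry of $H/6$, where
\[
H=\begin{bmatrix}1&0&1\\0&-1&-1\\1&-1&0\end{bmatrix}
\]
and rows and columns are ordered $0,1,*$. The matrix $H$ is symmetric, and $H^2=3I-ww^\top$ for $w=\col(1,1,-1)$. Thus $\|H\|=\sqrt3$, and its $k$-th Kronecker power has norm $3^{k/2}$.

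A rectangle $X\times Y$ therefore contributes at most $6^{-k}3^{k/2}\sqrt{|X||Y|}$ to the left side of \eqref{eq:corr}. The products $|X||Y|$ sum to $9^k$, so the Cauchy--Schwarz inequality gives
\[
\tfrac13\le6^{-k}\,3^{k/2}\,2^{L/2}\,3^k=2^{L/2}(3/4)^{k/2}.
\]
Hence $L\ge(|K|-1)\log\frac43-\log9$, which is at least $|K|/5$ for $|K|\ge17$.
\hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:pair}}
Let $Z=10ST$. We select paths one at a time. If $v$ is interior to $l_v$ of the paths selected so far, give it the weight $w_v=2^{l_v/Z}$. Call a node of $K$ \emph{free} if it is not an end of a selected path. As long as two distinct free nodes are joined by a path of interior weight at most $4T$, select such a path.

All weights are at least one, so each selected path has at most $4T$ interior nodes. A node can be used in an interior only while $w_v\le4T$. Hence $l_v\le Z\log(4T)+1$ at the end. Each selection increases $\sum_vw_v$ by at most $4T(2^{1/Z}-1)\le4T/Z$.

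Suppose that the process stops with fewer than $|K|/4$ paths. Then the set $K'$ of free nodes satisfies $|K'|>|K|/2\ge17$. Put $\omega_v=\lfloor w_v\rfloor\ge w_v/2$. By the stopping rule, $K'$ and $\omega$ satisfy the hypothesis of Lemma~\ref{lem:cut}. However,
\[
S\sum_v(\omega_v-1)\le S\,\frac{|K|}4\,\frac{4T}Z=\frac{|K|}{10}<\frac{|K'|}5,
\]
which contradicts that lemma.
\hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{th:opt}(i)}
Let an $S$-bit protocol succeed in $T$ slots. We first note that the diameter of $\ca G$ is at most $T$, so that $T\ge1$. Otherwise, take nodes $u,v$ at distance greater than $T$, no losses, and $b_j=0$ for all $j\ne u$. The output of $v$ has the same law for $b_u=0$ and $b_u=1$. The two sets of accurate outputs are disjoint, so they cannot both have probability $2/3$.

Let $K_0$ be the set of all nodes. While $|K_j|\ge34$, apply Lemma~\ref{lem:pair} to $K_j$, and remove one end of each path to obtain $K_{j+1}$. Then $|K_{j+1}|\le\frac34|K_j|$, so there are $O(\log N)$ such phases. We build an $S$-port broadcast by going through the phases backwards. One node of the last set informs the other nodes of that set along shortest paths, in at most $32T$ steps.

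To inform $K_j$ from $K_{j+1}$, we use the theorem of Leighton, Maggs and Rao \cite{lmr}. It concerns packets with prescribed edge-simple paths in a directed graph, where each path has at most $L_1$ arcs and each arc lies on at most $L_2$ paths. It states that all packets can be delivered in $O(L_1+L_2)$ steps, where in each step a packet crosses at most one arc and an arc carries at most one packet.

Orient each path of phase $j$ away from its end in $K_{j+1}$. Replace every node $v$ by $S$ disjoint arcs, called its ports. Distribute the paths that contain $v$ evenly among these ports, and join consecutive ports of each path by an arc. By Lemma~\ref{lem:pair}, we can take
\[
L_1=2(4T+2),\qquad L_2=\big\lceil(10ST\log(4T)+2)/S\big\rceil .
\]
So there is a routing schedule of length $O(T\log(2T))$. Whenever a packet crosses a port of $v$, let $v$ call the next node on that path, if there is one. The node $v$ is already informed at that step, and it makes at most $S$ calls per step.

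Summing over the phases gives
\[
\beta_S(\ca G)=O\big(T\log(2T)\log N\big).
\]
If $T\le N$, then $\log(2T)\le2\log N$ and the claim follows. If $T>N$, it follows from $\beta_S(\ca G)\le N-1$.
\hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{th:opt}(ii)}
Take $\tau=1/10$ and $\gamma=1/(10N)$, which satisfy \eqref{eq:steps} because $\|A\|=\sqrt N$. Set all real variables to zero and make a clean start. Since $\|\varpi\|_\Phi^2=10(\|\bx\|^2+N\lambda^2)$, we have $R=O(\sqrt N)$. On the set in \eqref{eq:eb}, it follows that $|\lambda-\lambda^*|\le\Lambda$ for an absolute constant $\Lambda\ge1$.

\emph{Error bound.} Let $\col(v,\nu)\in\ca M\varpi$ for a point $\varpi$ of that set, and put $\phi=\max\{2-\lambda,-1\}$. The primal inclusion reads $x_i=\proj_{[-1,2]}(2-\lambda+v_i)$, so $\|\bx-\phi\one\|\le\|v\|$.

If $\lambda>0$, then $\nu=N\bar b-\one^\top\bx$. If $\lambda=0$, then $\nu\le N\bar b-\one^\top\bx$ and $\phi=2>\bar b$. In both cases,
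\[
\sqrt N\,|\phi-\bar b|\le\|v\|+|\nu|/\sqrt N .
\]
Moreover, $\min\{|\lambda-\lambda^*|,1\}\le|\phi-\bar b|\le|\lambda-\lambda^*|$. Therefore
\begin{align*}
\sqrt N\,|\lambda-\lambda^*|&\le\Lambda\big(\|v\|+|\nu|/\sqrt N\big),\\
\|\bx-\bx^*\|&\le\|v\|+\sqrt N\,|\lambda-\lambda^*| .
\end{align*}
Since $\|\Phi^{-1}\col(v,\nu)\|_\Phi^2=(\|v\|^2+\nu^2/N)/10$, the bound \eqref{eq:eb} holds with an absolute constant $\kappa$. By Theorem~\ref{th:main} and Lemma~\ref{lem:sync}(iii), there is $r^*=O(\log N)$, independent of the data and the schedule, such that $\|\bx^{r^*}-\bx^*\|\le1/(8N)$. Agent $N$ opens no round after $r^*$, and every agent outputs its anchor.

\emph{Time.} Choose $\ca T$ with $\beta_q(\ca T)=\beta_q(\ca G)$, and number the agents so that its root is $N$. Each agent performs one update before the first slot. In every slot it writes, reads the delivered messages one by one, and updates. Under an admissible pattern, a $\ca G$-epoch is completed every two slots.

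By Theorem~\ref{th:rate} and its proof, all agents have entered round $r^*$ after $O(\beta_q(\ca G)\log N)$ slots. Since $S\le3q$, we have $\lceil o/q\rceil\le3\lceil o/S\rceil$, and hence $\beta_q(\ca G)\le3\beta_S(\ca G)$.

\emph{Precision.} Round $x_i$ and $\lambda_N$ after each projection to the nearest multiple of $\zeta$, a negative power of two. All other stored reals are integer combinations of these values and of integers, so they are computed exactly.

The counters and flags do not depend on the real variables. We can therefore compare the rounded and the exact execution event by event. Let $\sigma_r$ be the largest discrepancy in $a_i,p_i,\rho_i,\lambda_i$ in round $r$, so that $\sigma_0=0$. For the game \eqref{eq:bench}, the update is
\[
x_i\leftarrow\proj_{[-1,2]}\big(a_i-\tfrac1{10}(x_i+a_i-4+2\lambda_i-p_i)\big).
\]
It turns a discrepancy $\xi$ in $x_i$ into one of at most $\frac1{10}\xi+\frac65\sigma_r+\zeta$. The discrepancy in $x_i$ thus never exceeds $2(\sigma_r+\zeta)$ during round $r$, however many updates occur.

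The discrepancies in the next values of $p_i$, $\rho_i$ and $\lambda_i$ are then at most $3(\sigma_r+\zeta)$, $5(\sigma_r+\zeta)$ and $\frac{11}{10}\sigma_r+\zeta$, respectively. Hence $\sigma_{r+1}\le5(\sigma_r+\zeta)$, which gives $\sigma_r\le6^r\zeta$.

Let $\zeta$ be the largest power of two not exceeding $6^{-r^*}/(8N)$. Then every output is within $1/(4N)$ of $x_i^*$, and $\log(1/\zeta)=O(\log N)$. We have $|\rho_i|\le5$, so all stored reals have magnitude $O(N+r^*)$. The state of an agent therefore takes $q+O(\log N)$ bits, which is at most $S$ when $C$ is large enough.
\hfill$\blacksquare$

\end{document}
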